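# Hardy–Schatten Norms from Two Gramians: Dimension-Free Bounds and the Limits of the Quartic Norm Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable, strictly proper, finite-dimensional linear systems $F=(A,B,C)$ with Gramians $P$, $Q$. The identity $\|F\|_q^q=-q\,\mathrm{Tr}(A^{\rm T}(QP)^{q/2})$ for the Hardy–Schatten norm is known for $q=2,4$, where it gives the mean and variance rates of the output energy. We determine how far it extends. For every real $q>2$, its two sides are equivalent, with constants independent of the state, input and output dimensions. After taking $q$th roots, the best upper constant is $q/(2\pi)+O(\ln q)$ as $q\to\infty$. For $q=6$, the ratio of the two sides lies between 1 and 4. For $q=8$ and scalar systems, it is at most $17+12\sqrt2$. These three numbers are best possible. For large $q$, every estimate of $\|F\|_q$ based on the traces $\mathrm{Tr}(A^{\rm T}(QP)^j)$ alone loses a factor of order $q$ in the worst case.

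## I. Introduction

For a stable linear system $F$ driven by a standard Wiener process, the $k$th cumulant of the output energy grows in time at the rate $(2k-2)!!\,\|F\|_{2k}^{2k}$. Vladimirov and Petersen [1] obtained this relation and expressed the first two rates through the product $H=QP$ of the Gramians:

$$\|F\|_2^2=-2\,\mathrm{Tr}(A^{\rm T}H),\qquad \|F\|_4^4=-4\,\mathrm{Tr}(A^{\rm T}H^2).\tag{1}$$

Their quadro-quartic control problem is built on these formulas. Their later algorithm for the higher norms [2] solves a sequence of Lyapunov equations whose length grows with $k$.

The pattern in (1) suggests the *Gramian trace functional*

$$\mathbf G_q(F):=-q\,\mathrm{Tr}(A^{\rm T}H^{q/2}),\tag{2}$$

which needs two Lyapunov equations for any $q$. The present paper shows that, regardless of the dimensions of the system,

$$\tfrac19\,\mathbf G_q(F)^{1/q}\le \|F\|_q\le \Big(\frac{q}{2\pi}+O(\ln q)\Big)\mathbf G_q(F)^{1/q},\qquad q\ge4 .$$

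We construct scalar systems showing that the coefficient $1/(2\pi)$ cannot be reduced. They also show that no other function of the traces $\mathrm{Tr}(A^{\rm T}H^j)$ estimates $\|F\|_q$ better by more than an absolute factor in the worst case. Exact constants are found for $q=6$ and, in the scalar case, for the upper bound with $q=8$.

The functional (2) is a sum of powers of the Hankel singular values, weighted by means of Kabamba's balanced gains [3]. The closest classical estimate is the twice-the-sum bound of Enns and Glover for the $\mathcal H_\infty$-norm [4], [5], which is a special case of Lemma 2 below. Unweighted sums of powers describe Besov norms by Peller's theorem [6], with exact identities for the exponents 2, 4 and 6 [7].

For scalar systems and even $q$, the quantities (2) are also conservation laws of the cubic Szegő equation on the line [8]. Their connection with the quartic norm is used in that theory; see [9] for the circle. For even $q$, a lower bound on $\|F\|_q$ in terms of (2) follows from Hölder's inequality and the boundedness of the Riesz projection, and the sharp matrix Riesz inequality [10] gives a better constant than ours. The main contribution here is the upper bound and its sharpness, for which we know of no precedent with $q>4$.

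## II. Gramian trace functional and subsidiary systems

Throughout, a *system* is a nonzero transfer function $F(s)=C(sI-A)^{-1}B$ with a real minimal realization and a Hurwitz matrix $A$. Its Gramians satisfy

$$AP+PA^{\rm T}+BB^{\rm T}=0,\qquad A^{\rm T}Q+QA+C^{\rm T}C=0.\tag{3}$$

With $\gamma_l(\omega)$ the singular values of $F(i\omega)$, put

$$\|F\|_q^q:=\frac1{2\pi}\int_{\mathbb R}\sum_l\gamma_l(\omega)^q\,d\omega,\qquad \rho_q(F):=\frac{\|F\|_q^q}{\mathbf G_q(F)} .$$

The functional (2) is invariant under state transformations. We therefore use a balanced realization, in which $P=Q=\Sigma=\mathrm{diag}(\sigma_j)$. If $b_j$ is the $j$th row of $B$, then (3) gives $w_j:=-2a_{jj}=|b_j|^2/\sigma_j\ge0$. Hence

$$\mathbf G_q(F)=\frac q2\int\sigma^q\,d\nu>0,\qquad \nu:=\sum_jw_j\delta_{\sigma_j}.\tag{4}$$

The finitely supported measure $\nu$ and the sequence $\mathrm{Tr}(A^{\rm T}H^j)$, $j\ge1$, determine each other.

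Every first-order system has the same ratio $\rho_q$, namely

$$\kappa_q:=\frac{2^q}{2\pi q}\int_{\mathbb R}(1+\omega^2)^{-q/2}d\omega\le2^q,\qquad q\ge2.\tag{5}$$

For $q=2,4,6,8,\dots$, these are the Catalan numbers $1,1,2,5,\dots$. Since $\kappa_q$ is strictly log-convex, (1) extends as an identity to no other $q\ge2$.

For a real rational matrix $X$, write $X^*(s):=X(-s)^{\rm T}$, which is the conjugate transpose on the imaginary axis. Let $\Pi_+$ and $\Pi_-$ extract the stable and antistable parts of a strictly proper function without imaginary poles. These projections are orthogonal with respect to $\|\cdot\|_2$.

With a function $\varphi:(0,\infty)\to\mathbb R$, we associate the subsidiary transfer functions

$$F_\varphi:=C(sI-A)^{-1}\varphi(\Sigma)\Sigma^{-1}B,\qquad \widetilde F_\varphi:=B^{\rm T}(-sI-A^{\rm T})^{-1}\varphi(\Sigma)\Sigma^{-1}B.$$

They are linear in $\varphi$, and $F_\sigma=F$, where $\sigma$ also denotes the identity function. The Gramian formula for the $\mathcal H_2$-norm gives

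$$\|F_\varphi\|_2^2=\|\widetilde F_\varphi\|_2^2=\int\varphi^2d\nu.\tag{6}$$

By (3),

$$(-sI-A^{\rm T})^{-1}C^{\rm T}C(sI-A)^{-1}=Q(sI-A)^{-1}+(-sI-A^{\rm T})^{-1}Q.$$

This identity and its dual yield

$$\Pi_-(F^*F_\varphi)=\widetilde F_{\sigma\varphi},\qquad \Pi_+(F\widetilde F_\varphi)=F_{\sigma\varphi}.\tag{7}$$

**Lemma 1.** *For $y>0$, let $\varphi_y(\sigma):=y\sigma/(y^2+\sigma^2)$. Then $\|F_{\varphi_y}\|_\infty\le1$.*

*Proof.* Put $b:=F_{\varphi_y}$ and $a:=I-\widetilde F_{\sigma\varphi_y}/y$. Since $\sigma-\sigma^2\varphi_y/y=y\varphi_y$, it follows from (7) that

$$Fa/y=b+c,\qquad F^*b/y=I-a+d,$$

where $c$ is antistable, $d$ is stable, and both are strictly proper. Computing $b^*Fa/y$ from each equality gives

$$a^*a+b^*b=a+d^*a-b^*c.$$

The right-hand side has no poles in the closed left half-plane and equals $I$ at infinity. The left-hand side is invariant under $X\mapsto X^*$. Thus there are no poles at all, and $a^*a+b^*b=I$. ∎

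This computation is the sign-reversed analogue of the $J$-unitarity identity in the Adamyan–Arov–Krein theory; see [6]. Related scalar inner columns describe graphs of Hankel operators in [9].

## III. Distribution of the singular values over frequency

For positive numbers $x_1,\dots,x_N$, define

$$t:=2\sum_jx_j,\qquad \Theta(\sigma):=\prod_j\frac{\sigma-x_j}{\sigma+x_j},\qquad R:=\frac{2\Theta}{1+\Theta^2}.\tag{8}$$

The proof of the next lemma is modelled on the interpolation formulas behind Bernstein's inequality for rational functions; cf. [11].

**Lemma 2.** *Every system satisfies $\|F-F_{\sigma R}\|_\infty\le t$, and*

$$\frac1{2\pi}\int_{\mathbb R}\sum_l(\gamma_l(\omega)-t)_+^2\,d\omega\le\int\sigma^2R(\sigma)^2d\nu.\tag{9}$$

*Proof.* Since $\Theta(-\sigma)=1/\Theta(\sigma)$ and $\Theta(\infty)=1$, the rational function $\sigma(1-R)$ is odd and strictly proper. Its poles satisfy $\Theta=\pm i$, so they lie on the imaginary axis. For $y>0$,

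$$\Theta(iy)=e^{i\psi(y)},\qquad R(iy)=\frac1{\cos\psi(y)},\qquad \psi(y):=2\sum_j\arctan\frac{x_j}{y}.$$

Here $\psi'<0$, and $\psi$ decreases from $N\pi$ to 0. The poles are therefore simple and are located at $\pm iy_l$, where $\psi(y_l)=(l-\frac12)\pi$ for $l=1,\dots,N$. The residue at $iy_l$ has modulus $y_l/|\psi'(y_l)|$, whereas that of $\varphi_{y_l}$ is $y_l/2$. Hence

$$\sigma(1-R)=\sum_lc_l\varphi_{y_l},\qquad c_l\in\mathbb R,\qquad |c_l|=2/|\psi'(y_l)|.$$

The odd, strictly proper rational function $\tan\psi(y)$ has the expansion

$$\tan\psi(y)=\sum_l\frac{|c_l|\,y}{y^2-y_l^2}.$$

Multiplying by $y$ and letting $y\to\infty$ gives $\sum_l|c_l|=t$. The first assertion now follows from Lemma 1.

By Weyl's inequality, $(\gamma_l(\omega)-t)_+$ is at most the $l$th singular value of $F_{\sigma R}(i\omega)$. Together with (6), this proves (9). ∎

If the $x_j$ are the distinct Hankel singular values, then $F_{\sigma R}=0$, and Lemma 2 becomes the Enns–Glover bound.

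Since $\nu$ has finite support, (9) is preserved under pointwise limits of $R$. Call $R$ *admissible with budget $t>0$* if it is a pointwise limit on $(0,\infty)$ of functions (8) with $2\sum_j x_j\le t$.

**Lemma 3.** *If $q>2$ and $R$ is admissible with budget $t$, then every system satisfies*

$$\rho_q(F)\le(q-1)(q-2)\,t^{q-2}\int_0^\infty R(x)^2x^{1-q}dx.\tag{10}$$

*Proof.* Scaling the $x_j$ by $\tau>0$ gives (9) with $\tau t$ and $R(\sigma/\tau)$ in place of $t$ and $R(\sigma)$. As in Marcinkiewicz interpolation, multiply by $\tau^{q-3}$ and integrate over $\tau>0$:

$$\frac{2t^{2-q}\|F\|_q^q}{q(q-1)(q-2)}\le\int\sigma^qd\nu\int_0^\infty R(x)^2x^{1-q}dx.$$

It remains to use (4). ∎

## IV. Dimension-free bounds

**Theorem 1.** *For every real $q>2$ and every system $F$,*

$$\frac{q-2}{e\,q^2}\,4^{-q}\le\rho_q(F)\le2^{4-q}\,\Gamma(q).\tag{11}$$

*In particular, $1/9\le\rho_q(F)^{1/q}\le q/2$ for $q\ge4$.*

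*Proof.* Take $x_1=\dots=x_N=1/(2N)$ and let $N\to\infty$. Then $\Theta(\sigma)\to e^{-1/\sigma}$, so $R(\sigma)=1/\cosh(1/\sigma)$ is admissible with budget 1. The upper bound follows from (10) and

$$\int_0^\infty\frac{z^{q-3}}{\cosh^2z}\,dz\le4\int_0^\infty z^{q-3}e^{-2z}dz=2^{4-q}\Gamma(q-2).$$

For the lower bound, suppose that $\|F_\varphi\|_\infty\le1$ and $\lambda>0$. By (6) and (7), $\int\sigma^2\varphi^2d\nu\le\|F^*F_\varphi\|_2^2$. On the imaginary axis, $FF^*\preceq\lambda^2I+(FF^*-\lambda^2I)_+$. Consequently,

$$\int(\sigma^2-\lambda^2)\varphi^2d\nu\le\frac1{2\pi}\int_{\mathbb R}\sum_l(\gamma_l(\omega)^2-\lambda^2)_+\,d\omega.\tag{12}$$

The function $\chi(z):=z^q/(1+z)^{q+1}$ is bounded and analytic in the right half-plane. Its Poisson representation is

$$\chi(\sigma)=\frac2\pi\int_0^\infty\mathrm{Re}\,\chi(iy)\,\varphi_y(\sigma)\frac{dy}y,$$

and

$$\frac2\pi\int_0^\infty|\chi(iy)|\frac{dy}y=\frac2\pi\int_0^{\pi/2}\sin^{q-1}\theta\,d\theta\le1.$$

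By Lemma 1, we may therefore use $\varphi(\sigma)=\chi(\sigma/\tau)$ in (12) for any $\tau>0$. Take $\lambda=\tau\sqrt{1-2/q}$, multiply by $\tau^{q-3}$ and integrate over $\tau$. The two integrals arising on the left have the same value, a beta function:

$$\int_0^\infty\chi(x)^2x^{1-q}dx=\int_0^\infty\chi(x)^2x^{-1-q}dx=\mathrm B(q,q+2).$$

We obtain

$$\frac2q\,\mathrm B(q,q+2)\int\sigma^qd\nu\le\frac{2(1-2/q)^{1-q/2}}{q(q-2)}\|F\|_q^q\le\frac{2e}{q(q-2)}\|F\|_q^q.$$

The duplication formula gives

$$\mathrm B(q,q+2)\ge\tfrac14\mathrm B(q,q)=\tfrac12\,4^{-q}\,\mathrm B(q,\tfrac12)\ge\frac{4^{-q}}{2q},$$

which proves (11). The last assertion follows because $4(2eq)^{1/q}<9$ and $16\,\Gamma(q)\le q^q$ for $q\ge4$. ∎

## V. Relaxation systems and the best upper constant

Let

$$\overline\rho_q:=\sup_F\rho_q(F),\qquad \Lambda_q:=\frac4{(2\sin(\pi/q))^q},$$

where the supremum is over systems of all dimensions. Our examples approximate a fractional integrator. Power functions play a similar extremal role for the Riesz projection [12]. Below, $c$ denotes positive absolute constants which may differ between occurrences.

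**Lemma 4.** *For every integer $k\ge2$, the supremum of $\rho_{2k}$ over scalar systems is at least $\Lambda_{2k}$. For every real $q\ge4$, the supremum of $\rho_q$ over scalar systems is at least $c\,q^{-4}(q/2\pi)^q$.*

*Proof.* For a finite positive measure $\eta$ on $[1,L]$, put

$$F(s):=\int\frac{\eta(dx)}{s+x},\qquad f_1(t):=\int e^{-xt}\eta(dx),\qquad f_{j+1}(t):=\int_0^\infty f_1(t+\tau)f_j(\tau)\,d\tau.$$

If $\eta$ has finite support, then $F$ is a system, and the recursion is (7) in the time domain. By (6), $\int\sigma^{2k}d\nu=\int_0^\infty f_k^2\,dt$. For general $\eta$,

$$f_k(t)=\int\frac{e^{-x_kt}\,\eta(dx_1)\cdots\eta(dx_k)}{(x_1+x_2)\cdots(x_{k-1}+x_k)}.\tag{13}$$

Thus $\int f_k^2dt$ is weakly continuous in $\eta$. So is $\|F\|_q$, by dominated convergence. We may therefore compute with any $\eta$, and then approximate it by moving the mass of each cell of a fine partition to the right endpoint of the cell. This operation does not increase $F(0)$.

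Let $\alpha:=1/(2k)$ and $\eta(dx):=\pi^{-1}\sin(\pi\alpha)\,x^{-\alpha}dx$ on $[1,L]$. The same density on $(0,\infty)$ gives the transfer function $s^{-\alpha}$ and the impulse response $t^{\alpha-1}/\Gamma(\alpha)$. For $0<\beta<1-\alpha$, the beta integral and the reflection formula yield

$$\int_0^\infty\frac{(t+\tau)^{\alpha-1}}{\Gamma(\alpha)}\frac{\tau^{\beta-1}}{\Gamma(\beta)}d\tau=\frac{\sin\pi\alpha}{\sin\pi(\alpha+\beta)}\frac{t^{\alpha+\beta-1}}{\Gamma(\alpha+\beta)}.$$

By positivity, induction and the identity $\prod_{j=1}^k\sin^2(\pi j\alpha)=k\,4^{1-k}$,

$$f_k(t)^2\le\frac1{\pi t}\prod_{j=1}^k\frac{\sin^2\pi\alpha}{\sin^2\pi j\alpha}=\frac1{\pi k\Lambda_{2k}\,t}.$$

Also, (13) implies $f_k(t)\le e\,f_k(1/L)$ for $t\le1/L$, and $f_k(t)\le e^{1-t}f_k(1)$ for $t\ge1$. Since $e^2+\frac12<8$,

$$k\int_0^\infty f_k^2\,dt\le\frac{\ln L+8}{\pi\Lambda_{2k}}.\tag{14}$$

Estimating the omitted parts of the density gives $|F(i\omega)-(i\omega)^{-\alpha}|\le|\omega|^{-1}+L^{-\alpha}$. Hence, for $M\le|\omega|\le L/M$,

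$$|F(i\omega)|\ge(1-M^{\alpha-1}-M^{-\alpha})|\omega|^{-\alpha}.$$

Letting $L\to\infty$ and then $M\to\infty$, we find $\liminf_{L\to\infty}\|F\|_{2k}^{2k}/\ln L\ge1/\pi$. With (14), this proves the first assertion.

For the second, take $k=\lfloor q/2\rfloor$ and $L=e^{q^2}$. Then

$$F(0)=\frac{\sin\pi\alpha}{\pi\alpha}(1-L^{-\alpha})\le1,\qquad \mathrm{Re}\,F(i\omega)\ge F(0)-\frac\alpha2\quad\text{for }|\omega|\le1.$$

The last bound exceeds $1/2$ and equals $1-O(1/q)$, so $\|F\|_q^q\ge c$. For each rational approximant, the Hankel singular values are at most its $\mathcal H_\infty$-norm, which is its value at 0 and does not exceed 1. Therefore $\int\sigma^qd\nu\le\int\sigma^{2k}d\nu$, and (14) gives $\mathbf G_q\le cq^2/\Lambda_{2k}$ for all sufficiently fine approximants. Finally,

$$\Lambda_{2k}\ge4(k/\pi)^{2k}\ge c\,q^{-2}(q/2\pi)^q.\qquad∎$$

Theorem 1 gives $\overline\rho_q^{\,1/q}\le q/(2e)+O(\ln q)$. A better placement of the points $x_j$ replaces $e$ by $\pi$ and so matches the examples.

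**Theorem 2.** *There is an absolute constant $c_0$ such that, for all real $q\ge4$,*

$$\frac1{c_0q^4}\Big(\frac q{2\pi}\Big)^q\le\overline\rho_q\le c_0q^4\Big(\frac q{2\pi}\Big)^q.$$

*Thus the least constant $K_q$ for which $\|F\|_q\le K_q\mathbf G_q(F)^{1/q}$ holds for all systems satisfies*

$$K_q=\frac q{2\pi}+O(\ln q),\qquad q\to\infty.$$

*Both statements remain true for the class of scalar systems.*

*Proof.* The lower bound is Lemma 4. By Lemma 5 of the Appendix, there is an admissible $R$ with budget $q/\pi$ such that

$$|R(x)|\le2|\Theta(x)|\le cq^2\big(1+\ln(2/x)\big)^2(x/2)^{q/2},\qquad 0<x\le2.$$

Since $|R|\le1$ on $(0,\infty)$,

$$\int_0^\infty R^2x^{1-q}dx\le cq^42^{-q}\int_0^2x\big(1+\ln(2/x)\big)^4dx+\frac{2^{2-q}}{q-2}\le cq^42^{-q}.$$

Substitution into (10) with $t=q/\pi$ completes the proof. ∎

## VI. Third and fourth cumulants

**Theorem 3.** *Every system satisfies*

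$$-6\,\mathrm{Tr}(A^{\rm T}H^3)\le\|F\|_6^6\le-24\,\mathrm{Tr}(A^{\rm T}H^3).\tag{15}$$

*Every scalar system also satisfies*

$$\|F\|_8^8\le(17+12\sqrt2)\,\mathbf G_8(F).\tag{16}$$

*All three constants are best possible within the class of scalar systems.*

*Proof.* Write $\langle X\rangle:=\frac1{2\pi}\mathrm{Re}\int_{\mathbb R}\mathrm{Tr}\,X(i\omega)\,d\omega$. By Cauchy's theorem, this vanishes on any product of two or more stable, strictly proper factors. Let

$$g:=\Pi_+(F^*F),\qquad Y:=\Pi_+(Fg^*).$$

Then $F^*F=g+g^*$. By (6) and (7), $Y=F_{\sigma^3}$ and $\mathbf G_6=3\|Y\|_2^2$. With $\beta:=\langle g^2g^*\rangle$, cyclicity of the trace gives

$$\|F\|_6^6=\langle(g+g^*)^3\rangle=6\beta,\qquad \|Fg^*\|_2^2=\|Fg\|_2^2=2\beta.$$

Since $Fg$ is stable, $\langle(Fg)^*Y\rangle=\langle g^*(g+g^*)g^*\rangle=\beta$. Therefore

$$\|F\|_6^6-\mathbf G_6=3\|\Pi_-(Fg^*)\|_2^2,\qquad 4\mathbf G_6-\|F\|_6^6=3\|2Y-Fg\|_2^2,$$

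which proves (15). For $F=(1-s)/(1+s)^2$, the function $Fg^*=\frac12(1+s)^{-2}$ is stable, so the lower bound is attained.

Now let $F$ be scalar, and put $r:=\Pi_+(gF^*)$ and $h:=\Pi_+(gg^*)$. Then $Y^*=gF^*-r$, so

$$Z:=\Pi_+(Y^*F)=g^2+h-rF.$$

By (6) and (7), $\mathbf G_8=4\|Z\|_2^2$. Since $gr$ and $rF$ are stable,

$$\|rF\|_2^2=2\langle gr\,r^*\rangle=2\langle gr\,(gF^*)^*\rangle=2\langle gg^*\,rF\rangle=2\langle h^*rF\rangle.$$

It follows that $\|h-rF\|_2^2=\|h\|_2^2=\|g^2\|_2^2/2$. The triangle inequality then gives

$$\|g^2\|_2\le(2+\sqrt2)\|Z\|_2.\tag{17}$$

Next, integrate the identity

$$(g+g^*)^4=4(g+g^*)^2gg^*-2(gg^*)^2+g^4+(g^*)^4$$

and apply the Cauchy–Schwarz inequality. The ratio $v:=\|F\|_8^4/\|g^2\|_2$ satisfies $v^2\le4v-2$, so $v\le2+\sqrt2$. Together with (17), this yields $\rho_8\le(2+\sqrt2)^4/4=17+12\sqrt2$.

Both upper bounds are sharp by Lemma 4, because $\Lambda_6=4$ and $\Lambda_8=17+12\sqrt2$. ∎

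In particular, a controller which minimizes $\mathbf G_6$ of the closed loop over a class of stabilizing controllers is within the factor $2^{1/3}$ of optimal for the $\mathcal H_6$-norm over that class.

## VII. Limits of estimation from Gramian traces

One might try to improve on (2) by using all the traces $\mathrm{Tr}(A^{\rm T}H^j)$ together. Let $M_q$ be the infimum of those $M$ for which some function $E$ of the measure $\nu$ satisfies

$$E(\nu)\le\|F\|_q\le M\,E(\nu)$$

for all systems of all dimensions.

**Theorem 4.** *As $q\to\infty$,*

$$\frac q{4\pi}-O(\ln q)\le M_q\le\frac{2q}\pi+O(\ln q),$$

*and a multiple of $\mathbf G_q^{1/q}$ achieves the upper bound. Moreover, $M_{2k}>1$ for every integer $k\ge3$. Hence, in the class of all systems, the mean and the variance are the only cumulant rates determined by these traces.*

*Proof.* The upper bound follows from the lower bound in (11) and Theorem 2.

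Given $F$, form the diagonal system

$$D(s):=\mathrm{diag}\Big(\frac{\sigma_jw_j}{s+w_j/2}\Big)_{j:\,w_j>0}.$$

It has the same measure $\nu$ as $F$. Both $\|\cdot\|_q^q$ and $\mathbf G_q$ are additive over diagonal blocks, so $\rho_q(D)=\kappa_q$. Any valid $M$ satisfies $\|F\|_q\le ME(\nu)\le M\|D\|_q$. Therefore

$$M_q^q\ge\overline\rho_q/\kappa_q.$$

The asymptotic lower bound follows from (5) and Theorem 2.

By Lemma 4, it remains to check that $\Lambda_{2k}>\kappa_{2k}$ for $k\ge3$. For $k=3,4,5,6$, the values of $\Lambda_{2k}$ are at least $4,\,33,\,491,\,10^4$, while those of $\kappa_{2k}$ are $2,\,5,\,14,\,42$. For $k\ge7$, we have $2\sin(\pi/2k)<1/2$, and so $\Lambda_{2k}>4^k\ge\kappa_{2k}$. ∎

The results are consistent with the conjecture that $\overline\rho_q=\Lambda_q$ for all $q\ge4$. Equality is established only for $q=4$, for $q=6$, and for $q=8$ within scalar systems. The best lower constant for $q>6$ also remains open.

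## Appendix. A Blaschke product with fast decay at the origin

The construction uses the method of clustered zeros from the rational approximation of $|x|$ and $x^\alpha$, due to Newman [13] and developed through potential theory by Ganelius and Stahl; see [14].

**Lemma 5.** *For every $q\ge4$, there are positive numbers $x_1,x_2,\dots$ with $2\sum_jx_j\le q/\pi$ such that*

$$|\Theta(\sigma)|=\prod_{j\ge1}\Big|\frac{\sigma-x_j}{\sigma+x_j}\Big|\le cq^2\big(1+\ln(2/\sigma)\big)^2(\sigma/2)^{q/2},\qquad 0<\sigma\le2.$$

*Proof.* Define a measure on $(0,1)$ and its potential by

$$\mu(dx):=\frac q{\pi^2}\,\mathrm{arcosh}\Big(\frac1x\Big)\frac{dx}x,\qquad V(\sigma):=\int\ell(\sigma,x)\,\mu(dx),\qquad \ell(\sigma,x):=\ln\Big|\frac{\sigma+x}{\sigma-x}\Big|.$$

Use $\mathrm{arcosh}(1/x)=\int_x^1y^{-1}(1-y^2)^{-1/2}dy$, change the order of integration, and substitute $y=\sin\theta$ and $x=\sigma v\sin\theta$. This gives $2\int x\,d\mu=q/\pi$ and

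$$V(\sigma)=\frac q{\pi^2}\int_0^{1/\sigma}J(v)\frac{dv}v,\qquad J(v):=\int_0^{\pi/2}\ln\Big|\frac{1+v\sin\theta}{1-v\sin\theta}\Big|\frac{d\theta}{\sin\theta}.$$

For $0\le v<1$, differentiation yields $J'(v)=\pi/\sqrt{1-v^2}$, so $J(v)=\pi\arcsin v$. Continuing this identity, without the modulus, to the upper half-plane and taking real parts of boundary values gives $J(v)=\pi^2/2$ for $v\ge1$. Since $\int_0^1v^{-1}\arcsin v\,dv=\frac\pi2\ln2$ and $J\le\pi^2/2$,

$$V(\sigma)\ge\frac q2\ln\frac2\sigma,\qquad\sigma>0,\tag{A.1}$$

with equality for $\sigma\le1$.

The measure $\mu$ has infinite mass near 0. Choose $1=x_0>x_1>\cdots\to0$ so that each cell $I_j:=[x_j,x_{j-1}]$ has unit mass. Then $2\sum_{j\ge1}x_j\le2\int x\,d\mu=q/\pi$.

Fix $\sigma\in(0,2]$ different from all $x_j$ with $j\ge1$, since otherwise $\Theta(\sigma)=0$. Let $I_l$ be the cell containing $\sigma$, with $l=1$ if $\sigma\ge1$. The function $\ell(\sigma,\cdot)$ increases on $(0,\sigma)$ and decreases on $(\sigma,\infty)$. Its $\mu$-integral over $I_j$ is thus at most $\ell(\sigma,x_j)$ for $j<l$, and at most $\ell(\sigma,x_{j-1})$ for $j>l$. Summing over the cells,

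$$V(\sigma)\le-\ln|\Theta(\sigma)|+\int_{I_l}\ell\,d\mu.\tag{A.2}$$

Jensen's inequality on the unit-mass cell, together with $\ell\ge0$, gives

$$\exp\Big(\frac12\int_{I_l}\ell\,d\mu\Big)\le1+\int_0^1(e^{\ell/2}-1)\,d\mu\le cq\big(1+\ln(2/\sigma)\big).\tag{A.3}$$

For the last step, put $x=\sigma v$ and use $\mathrm{arcosh}(1/x)\le\ln(2/\sigma)+|\ln v|$ along with

$$\int_0^\infty\Big(\Big|\frac{1+v}{1-v}\Big|^{1/2}-1\Big)(1+|\ln v|)\frac{dv}v<\infty.$$

The lemma follows from (A.1)–(A.3). ∎
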